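# Thompson Sampling for Combinatorial Bandits: No Prior Escapes the Mismatched Sampling Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial semi-bandits with Bernoulli rewards, Thompson Sampling (TS) with the correct likelihood and a uniform prior can be exponentially worse than TS with a deliberately wrong Gaussian model. We show that this mismatched sampling paradox holds for every prior on $[1/4,3/4]^d$, however correlated or singular. It also holds for every prior on $[0,1]^d$ that does not give doubly exponentially small mass to the centre of the cube. For each such prior, some fixed action set with at most $d$ actions forces a factor $e^{\Omega(d)}$ into the problem-dependent regret. This remains true if the posterior is distorted by an exponentially large factor. Conversely, each action set has a prior of its own under which exact TS has logarithmic regret with a polynomial additive term.

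## 1 Introduction and Setting

There are $d$ items and a known action set $\mathcal A\subset\{0,1\}^d$. We identify actions with subsets of $[d]$ and write $\mu(A)=\sum_{i\in A}\mu_i$. In round $t$ the learner picks $A(t)\in\mathcal A$, observes the rewards $X_i(t)$ for $i\in A(t)$, and collects their sum. The $X_i(t)$ are independent Bernoulli variables with unknown means $\mu_i^\star$. The optimal action $A^\star$ is assumed unique, and the regret is
$$R(T,\mu^\star)=\mathbb E_{\mu^\star}\sum_{t\le T}\Delta(t),\qquad \Delta(t)=\mu^\star(A^\star)-\mu^\star(A(t)).$$
Let $\Delta_{\min}$ be the smallest gap of a suboptimal action, $\underline\Delta=\min(1,\Delta_{\min})$, and $m=\max_{A\in\mathcal A}|A|$.

TS draws a vector $\theta(t)$ from a posterior and plays an action that is optimal for it. Following Zhang and Combes [1], we call it *natural* if the posterior uses the true likelihood, and *mismatched* otherwise. Their mismatched algorithm BG-CTS has regret polynomial in $d$, $1/\Delta_{\min}$ and $\ln T$ on every action set. Natural TS with the uniform prior does not [2].

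This paradox could be a defect of the uniform prior, which is very confident about sums of many means. It could also be a defect of exact posterior sampling itself. Whether a different prior repairs TS was left open in [2]. We answer this question for problem-dependent regret.

## 2 Related Work and Contribution

CUCB [3] and ESCB [4] have polynomial regret bounds. The general bounds for combinatorial TS in [5, 6] contain a term exponential in $m$, and [2] proves that such a term is unavoidable under the uniform prior. Theorem 1 of [1] bounds the regret of BG-CTS by
$$O\Big(\frac{d\ln m}{\Delta_{\min}}\ln T+\frac{d^2m\ln m}{\Delta_{\min}}\ln\ln T\Big)+\mathrm{poly}(d,1/\Delta_{\min}),\tag{1}$$
where the polynomial has degree at most 20 in $1/\Delta_{\min}$. Huang, Hu and Pan [7] obtain worst-case guarantees with inflated variances or a shared Gaussian seed. None of these polynomial-regret algorithms samples from the true posterior.

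In linear bandits, Hamidi and Bayati [8] show that TS with a standard Gaussian prior can fail for an exponentially long time. Known remedies temper the likelihood [9] or add an optimistic term to it [10]. The influence of the prior in classical bandits is studied in [11, 12]. The lower bounds in these works concern particular priors or families of priors. We know of no earlier exponential lower bound for arbitrary priors.

We use the exchangeability of the parameter and the Thompson sample, which underlies the Bayesian analysis of Russo and Van Roy [13], and the change of measure of Lai and Robbins [14]. The description of TS through Kullback–Leibler constraints at level $\ln t$ goes back to Gopalan, Mannor and Mansour [15]. Fan and Glynn [16] showed that exploring at exactly this level is fragile.

**Our contribution:** **(i)** We prove the paradox for arbitrary priors, with a loss exponential in $d$ (Theorem 1 and Corollary 2).

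**(ii)** We introduce a transport inequality for the prior. If TS has small regret, the prior must give comparable mass to a set of parameters and to the samples through which TS explores from that set. We then construct action sets whose transport inequalities no probability measure can satisfy together.

**(iii)** We show that the bad action set has to depend on the prior. Each action set admits a prior, independent of $T$, under which natural TS attains a bound of the form (1) (Theorem 3).

## 3 Algorithms

### 3.1 Notation

Let $\mathcal H(t)$ be the history before round $t$. Let $N_i(t)$ and $\hat\mu_i(t)$ be the number and the average of the observations of item $i$ in that history, with $\hat\mu_i(t)=0$ if there are none. As usual, the successive observations of each item may be viewed as an i.i.d. sequence drawn in advance. We write $\mathrm{kl}$ for the Bernoulli divergence and set $\Theta=[1/4,3/4]^d$.

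### 3.2 Natural TS

A prior is a Borel probability measure $\pi$ on $[0,1]^d$. Its posterior is
$$\pi_t(d\lambda)\propto\prod_{i\in[d]}\lambda_i^{N_i(t)\hat\mu_i(t)}(1-\lambda_i)^{N_i(t)(1-\hat\mu_i(t))}\,\pi(d\lambda).$$
Natural TS draws $\theta(t)\sim\pi_t$ and plays a maximizer of $A^\top\theta(t)$.

More generally, an algorithm is **$M$-natural** for $\pi$ if it draws $\theta(t)$ from a law $\nu_t$ with
$$M^{-1}\pi_t\le\nu_t\le M\pi_t,\tag{2}$$
and plays a maximizer. The law $\nu_t$ and the tie-breaking rule may depend on $\mathcal A$ and on the history, but not on the horizon. Natural TS is $M$-natural for every $M\ge1$.

### 3.3 BG-CTS

For Bernoulli rewards, BG-CTS [1] draws independent $\theta_i(t)\sim\mathcal N\big(\hat\mu_i(t),g(t)/(2N_i(t))\big)$, where
$$g(t)=\frac{2}{\ln t}\Big(\ln t+(m+2)\ln\ln t+\frac m2\ln(1+e)\Big).$$
We use only its guarantee (1).

## 4 Main Results

**Theorem 1.** *Let $k\ge1$, let $d\ge d_0(k)$ be large enough, and put $M=\exp(10^{-7}d/k^2)$. Let $\pi$ be either*

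*(a) any prior on $\Theta$, or*

*(b) any prior on $[0,1]^d$ with $\pi([1/3,2/3]^d)\ge e^{-M}$.*

*For every algorithm that is $M$-natural for $\pi$, there exist an action set with at most $d$ actions, a parameter $\mu^\star\in\Theta$ with a unique optimal action, and a horizon $T\ge3$ such that*
$$R(T,\mu^\star)>M\Big(\frac{\ln T}{\underline\Delta}\Big)^k.$$

So a bound of any fixed degree in $\ln T$ and $1/\Delta_{\min}$ needs a coefficient exponential in $d$. No independence, symmetry or density is assumed, and $d_0(k)$ does not depend on $\pi$. Condition (b) asks only for a doubly exponentially small mass, whereas the uniform prior gives $3^{-d}$.

The bound (1) is at most $d^{O(1)}(\ln T/\underline\Delta)^{20}$. Taking $k=20$ gives the general form of the paradox.

**Corollary 2.** *There is a universal $c>0$ with the following property. For all large $d$ and every prior as in Theorem 1 with $k=20$, there are an instance and a horizon at which the regret of natural TS exceeds $e^{cd}$ times that of BG-CTS.*

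The order of the quantifiers cannot be reversed.

**Theorem 3.** *For every action set there is a prior with density at least $e^{-6d}$ on $[0,1]^d$ such that natural TS satisfies*
$$R(T,\mu^\star)\le\frac{33\,d\,(3+\ln m)}{\Delta_{\min}}\ln T+\mathrm{poly}(d,1/\Delta_{\min})$$
*for all $T\ge3$ and all $\mu^\star\in[0,1]^d$ with a unique optimal action. The polynomial is universal.*

For large $d$ this prior satisfies (b), so it fails on some other action set. Theorem 3 is proved in the appendix.

## 5 Regret Analysis

We prove Theorem 1 by contradiction. The plan is to construct sets $E_0,E_1,\dots$ of parameters and, for each $n$, exponentially many action sets. When the truth lies in $E_n$, these action sets make TS draw its exploratory samples from pairwise disjoint parts of $E_{n+1}$. Small regret forces each part to have mass comparable to that of $E_n$. The masses $\pi(E_n)$ then grow geometrically and eventually exceed one.

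Suppose the conclusion fails. Then on every instance allowed in the theorem, and for every $\tau\ge3$,
$$\mathbb E_{\mu^\star}\,\#\{t\le\tau:A(t)\ne A^\star\}\le M(\ln\tau)^k\,\underline\Delta^{-k-1}.\tag{H}$$
Fix the constants
$$K=M^3,\quad r_0=M^{-40},\quad L=M^{4000k},\quad \eta=L^{-0.1},\quad w=L^{0.6},\quad \bar n=\lceil L^{1.05}\rceil,\quad B=L^{4k}$$
and the times
$$t_0=\lceil L^{0.84}\rceil,\qquad t_1=\lceil e^{L^{0.8}}\rceil,\qquad t_2=\lceil e^{L^{0.9}}\rceil,\qquad T=\lfloor e^L\rfloor.$$
Note that $r_0^{-k}=L^{0.01}$ and $L^{5k}=e^{d/500}$. Asymptotic notation refers to $d\to\infty$ with $k$ fixed and is uniform in everything else. Inequalities are asserted for large $d$. We often use that any fixed power of $d$ is negligible against any fixed positive power of $M$.

### 5.1 Chains and confusing parameters

Take sets $\emptyset=Q_0\subsetneq Q_1\subsetneq\dots\subsetneq Q_p=Q\subset[d]$ with $1\le p<d$, and sets $P_1,\dots,P_p\subset[d]\setminus Q$. The associated **chain** is the action set
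$$A_0=[d]\setminus Q,\qquad A_j=(A_0\setminus P_j)\cup Q_j\quad(1\le j\le p).$$
Put $\Delta_j(\mu)=\mu(A_0)-\mu(A_j)=\mu(P_j)-\mu(Q_j)$. Let $S_j(t)$ count the plays of $A_j$ before round $t$, and let $S(t)=\sum_{j\ge1}S_j(t)$.

- A vector $\lambda\in\Theta$ is **confusing** if $\lambda_i\le0.74$ on $Q$ and $\Delta_j(\lambda)\le0$ for some $j\ge1$.
- Let $\mu^+$ be obtained from $\mu$ by adding $\Delta_p(\mu)/|Q_p\setminus Q_{p-1}|$ to each coordinate in $Q_p\setminus Q_{p-1}$. A vector $\mu\in\Theta$ is **admissible** if $\Delta_j(\mu)\ge r_0$ for all $j\ge1$ and $\mu^+$ is confusing.

**Lemma 4.** *Every confusing $\lambda$ satisfies*
$$\sum_{t\le T}\mathbb P_\lambda\big(A(t)=A_0,\ S(t)\le\bar n\big)\le B.$$
*Consequently $\mathbb P_\lambda(S(\tau)\le\bar n)\le2B/\tau$ for $2\bar n+2\le\tau\le T$.*

**Proof.** Let $\lambda^u=\lambda+u\mathbf 1_Q\in\Theta$ for $0\le u\le u_0=1/(8\bar nd)$. The functions $u\mapsto\lambda^u(A_j)$ are at most $d$ lines with distinct integer slopes. Take $u$ to be the midpoint of the longest linear piece of their maximum. Under $\lambda^u$ the optimal action is unique, with gap at least $u_0/(2d)$. It is not $A_0$, because $\lambda$ is confusing and $u>0$.

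On $\{S(t)\le\bar n\}$ the history contains at most $\bar nd$ observations from $Q$. Hence $d\mathbb P_\lambda/d\mathbb P_{\lambda^u}\le(1+4u_0)^{\bar nd}\le2$ on that event. By (H), the sum is at most $2ML^k(16\bar nd^2)^{k+1}\le B$.

For the last claim, if $S(\tau)\le\bar n$ then at least $\tau/2$ of the events in the sum occur. ∎

### 5.2 Probability of a clean run

For a true parameter $\mu$, define
$$D_t(\lambda)=\sum_{i\in Q}N_i(t)\,\mathrm{kl}(\mu_i,\lambda_i).$$
Borrowing a term from [1], we call a run **clean** if the following hold for all $t\in[t_1,T]$:

- **(C1)** $S(t)\le L^{0.05}\ln t$, and so $S(t)\le\bar n$.
- **(C2)** $|\theta_i(t)-\mu_i|\le\eta$ for $i\notin Q$.
- **(C3)** $D_t(\lambda)\ge(1-\eta)\ln t$ for every confusing $\lambda$ that equals $\mu$ outside $Q$.
- **(C4)** $D_t(\theta(t))\le(1+\eta)\ln t$.

Let $\mathbb P$ be the joint law of $\mu\sim\pi$ and of the run with true parameter $\mu$.

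**Proposition 5.** *If $E$ is a Borel set of admissible vectors and $\pi(E)\ge e^{-K}$, then $\mathbb P(\mu\in E,\text{ the run is clean})\ge\pi(E)/2$.*

**Proof.** *Concentration.* Put $\ell_t=\ln\max(t,t_1)$. Call $\lambda$ implausible at time $t$ if either

- $N_i(t)(\lambda_i-\hat\mu_i(t))^2>2\ell_t$ for some $i$, or
- $S(t)\le\bar n$ and $\sum_{i\in Q}N_i(t)\,\mathrm{kl}(\hat\mu_i(t),\lambda_i)>\ln t+w$.

The true parameter is implausible at time $t$ with probability at most
$$2dt\,e^{-4\ell_t}+(\bar n+1)^{2d}e^{-w}/t.$$
The first term is Hoeffding's inequality with a union bound over items and counts. For the second, $n$ observations of item $i$ contain exactly $s$ ones with probability at most $e^{-n\,\mathrm{kl}(s/n,\mu_i)}$. We multiply these bounds over $i\in Q$ and sum over all choices of the pairs $(n,s)$.

The sum over $t\le T$ is at most $e^{-w/2}$. Given $\mathcal H(t)$, the law of $\mu$ is $\pi_t$. So by (2), $\theta(t)$ is at most $M$ times as likely as $\mu$ to be implausible. Since $(1+M)e^{-w/2}=o(e^{-K})$, we may discard all runs in which $\mu$ or $\theta(t)$ is implausible at some $t\le T$.

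We also discard the runs that violate one of
$$S(t_0)\le t_0/4,\qquad N_i(t)\,|\hat\mu_i(t)-\mu_i|\le w\ \text{ whenever }N_i(t)\le\bar n.\tag{3}$$
For each $\mu\in E$ these have probability $o(1)$. For the first condition this follows from (H) and Markov's inequality. For the second, Kolmogorov's inequality gives the bound $d\bar n/w^2$.

*Conditions (C1) and (C2).* On the remaining runs, $N_i(t)(\theta_i(t)-\mu_i)^2\le8\ell_t$ for all $i$ and $t\le T$. If $A_j$ with $j\ge1$ is played at time $t$, then some $i\in P_j\cup Q_j$ has $|\theta_i(t)-\mu_i|\ge r_0/d$. That item satisfies
$$N_i(t)\le v_t:=8d^2\ell_t/r_0^2.$$
For $t\ge t_0$ we have $d(v_t+1)\le L^{0.03}\ell_t\le t/10$.

We show by induction that $S(t)\le t_0/4+d(v_t+1)$ for $t\ge t_0$. As long as this holds, $A_0$ has been played at least $t/2>v_t$ times. The item $i$ above therefore lies in $Q_j$, and the play increases its count. Each item can be charged in this way at most $v_t+1$ times up to round $t$, which proves the inequality at $t+1$.

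This gives (C1). It also gives $N_i(t)\ge t/2$ for $i\notin Q$, and hence (C2).

*Condition (C3).* Let $\mathcal G$ be the set of confusing vectors that equal $\mu$ outside $Q$ and whose coordinates in $Q$ lie on the grid $0.74-\{0,1,2,\dots\}/(3\bar nd)$. Then $|\mathcal G|\le(3\bar nd)^d$.

Fix $\lambda\in\mathcal G$ and a power of two $\tau\in[t_1/2,T]$. Let $V$ be the event that $S(\tau)\le\bar n$, the second part of (3) holds at time $\tau$, and $D_\tau(\lambda)\le\ln\tau-4dw$. On $V$, the log-likelihood ratio of $\mathcal H(\tau)$ under $\mu$ and $\lambda$ is
$$D_\tau(\lambda)+\sum_{i\in Q}N_i(\tau)(\hat\mu_i(\tau)-\mu_i)(\operatorname{logit}\mu_i-\operatorname{logit}\lambda_i)\le\ln\tau-dw,$$
because logits of points of $[1/4,3/4]$ differ by less than 3. Lemma 4 then gives $\mathbb P_\mu(V)\le2Be^{-dw}$. The union over $\lambda$ and $\tau$ has probability $o(1)$, and we discard it.

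For general $t$ and $\lambda$, round $t$ down to a power of two $\tau$ and round $\lambda$ up to $\lambda'\in\mathcal G$. The function $\mathrm{kl}(\mu_i,\cdot)$ is 3-Lipschitz on $[1/4,3/4]$, so
$$D_t(\lambda)\ge D_\tau(\lambda')-1\ge\ln t-4dw-2.$$
Since $\eta\ln t\ge L^{0.7}$, this proves (C3).

*Condition (C4).* Apply (C3) to $\mu^+$. As $\mathrm{kl}\le1$ on $[1/4,3/4]^2$, we get
$$N_i(t)\ge S_p(t)\ge\frac{\ln t}{2d}\qquad(i\in Q,\ t_1\le t\le T).\tag{4}$$
For $a\in[1/4,3/4]$ and $b\in(0,1)$ we have $\mathrm{kl}(a,b)\ge\frac14|\operatorname{logit}b|-\ln2$. Hence $|\operatorname{logit}a-\operatorname{logit}b|\le4\,\mathrm{kl}(a,b)+4$. Convexity of $\mathrm{kl}$ in its first argument now yields
$$\mathrm{kl}(\hat\mu_i,\theta_i)\ge\mathrm{kl}(\mu_i,\theta_i)-|\hat\mu_i-\mu_i|\,\big(4\,\mathrm{kl}(\mu_i,\theta_i)+4\big).$$
Here $\theta_i\in(0,1)$, since $\hat\mu_i\in(0,1)$ and $\theta(t)$ is not implausible. Multiply by $N_i(t)$, sum over $Q$, and use (3) and (4):
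$$\ln t+w\ge(1-8dL^{-0.2})\,D_t(\theta(t))-4dw.$$
This implies (C4). ∎

### 5.3 Transport of prior mass

A **late sample** is a vector $\theta(t)$ drawn on a clean run in a round $t\in[t_2,T]$ with $A(t)=A_p$.

**Proposition 6.** *Let $E$ be as in Proposition 5. Let $E'\subset\Theta$ be a Borel set whose elements have coordinates at most $0.74$ on $Q$. If almost surely on $\{\mu\in E\}$ every late sample lies in $E'$, then*
$$\pi(E')\ge e^{-d/500}\,\pi(E).$$

**Proof.** Every clean run has a late sample. Indeed, (4) gives $S_p(T)\ge(\ln T)/(2d)$, while (C1) gives $S(t_2)\le2L^{0.95}$. A late sample satisfies $\Delta_p\le0$, so it lies in the set $E''$ of confusing elements of $E'$.

Given $\mathcal H(t)$, the vectors $\mu$ and $\theta(t)$ are independent with laws $\pi_t$ and $\nu_t$. By Proposition 5 and (2),
$$\begin{aligned}
\frac{\pi(E)}2&\le\sum_{t\le T}\mathbb E\big[\mathbf 1\{S(t)\le\bar n\}\,\pi_t(E)\,\nu_t(E'')\big]\\
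&\le M^2\sum_{t\le T}\mathbb E\big[\mathbf 1\{S(t)\le\bar n\}\,\pi_t(E'')\,\nu_t(E)\big]\\
&=M^2\int_{E''}\sum_{t\le T}\mathbb P_\lambda\big(\theta(t)\in E,\ S(t)\le\bar n\big)\,\pi(d\lambda).
\end{aligned}$$
A sample in $E$ forces $A(t)=A_0$. By Lemma 4, the last line is at most $M^2B\,\pi(E')$. Finally, $2M^2B\le L^{5k}=e^{d/500}$. ∎

### 5.4 Location of the Thompson sample on a clean run

The next two lemmas are deterministic consequences of (C1)–(C4). They locate the late samples whatever the prior is.

**Lemma 7.** *Let $p=1$ and $|Q|\le10$. Let $\mu$ be admissible and put $a=\mu(P_1)/|Q|$. Suppose $|\mu_i-x|\le r$ on $Q$ for some $x\le a$. Then every late sample $\theta$ satisfies $|\theta_i-a|\le38r+r_0^2$ on $Q$.*

**Proof.** Let $f(\lambda)=\sum_{i\in Q}\mathrm{kl}(\mu_i,\lambda_i)$. Let $\lambda$ equal $a$ on $Q$ and $\mu$ elsewhere, so that $\lambda$ is confusing. All items of $Q$ have the same count, so (C3) and (C4) give $f(\theta)\le f(\lambda)+30\eta$.

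Put $v=(\theta_i-a)_{i\in Q}$. Since $A_1$ is optimal for $\theta$, (C2) gives $\sum_iv_i\ge-d\eta$. The function $f$ is 1-strongly convex, so
$$30\eta\ge\sum_{i\in Q}\frac{(a-x)+(x-\mu_i)}{a(1-a)}\,v_i+\frac{\|v\|_2^2}2\ge-6d\eta-19r\|v\|_2+\frac{\|v\|_2^2}2.$$
Thus $\|v\|_2\le38r+O(\sqrt{d\eta})$, and $\eta\le r_0^{10}$. ∎

Put $\gamma=M^{-4}$ and $\kappa=d^{-10}$.

**Lemma 8.** *Let $x\in[1/4,2/3]$, and let $\mu\in\Theta$ satisfy $|\mu_i-x|\le\kappa$ on $Q$. Suppose its gaps satisfy $0=\Delta_0<\Delta_1<\dots<\Delta_p\le d\gamma$. Suppose also that the numbers*
$$y_j^\star=\frac{\Delta_j^2-\Delta_{j-1}^2}{|Q_j\setminus Q_{j-1}|}$$
*satisfy $\gamma^2\le y_1^\star\le\dots\le y_p^\star$. Then $\mu$ is admissible. Every late sample $\theta$ satisfies $|\theta_i-\mu_i|\le2d\gamma$ on $Q$ and*
$$\theta(Q_j)=\mu(Q_j)+\frac{\Delta_j^2}{\Delta_p}+O(d^{-4}\gamma)\qquad(1\le j\le p).\tag{5}$$

For $j<p$, the main term of (5) has derivative $1-2\Delta_j/\Delta_p$ with respect to $\mu(Q_j)$. When $\Delta_j\approx\Delta_p/2$, the sample therefore almost forgets $\mu(Q_j)$. This contraction is what will let us fit exponentially many images of $E_n$ inside $E_{n+1}$.

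**Proof.** Admissibility follows from $\Delta_1\ge\gamma\ge r_0$ and $\Delta_p=o(1)$. Let $\sigma^2=x(1-x)$. For $t\in[t_1,T]$ define
$$y_i(t)=\frac{2\sigma^2\ln t}{N_i(t)}\quad(i\in Q),\qquad Y_j(t)=\sum_{i\in Q_j}y_i(t).$$
If the coordinates of $\lambda$ on $Q$ are within $2\kappa$ of $x$, Taylor's formula gives
$$\frac{D_t(\lambda)}{\ln t}=(1+O(\kappa))\sum_{i\in Q}\frac{(\lambda_i-\mu_i)^2}{y_i(t)}.$$

*Step 1: every constraint holds.* Apply (C3) to the vector obtained by adding $\Delta_jy_i(t)/Y_j(t)$ to $\mu_i$ for each $i\in Q_j$. This gives
$$Y_j(t)\le(1+O(\kappa))\Delta_j^2.\tag{6}$$
Put $u=\theta(t)-\mu$. By (C4), Pinsker's inequality and (6), we have $|u_i|\le2d\gamma$ on $Q$. The quadratic expansion therefore applies to $\theta(t)$, and
$$\sum_{i\in Q}u_i^2/y_i(t)\le1+O(\kappa).\tag{7}$$

*Step 2: an action is played only when its constraint is tight.* If $A(t)=A_j$ with $j\ge1$, then (C2) gives
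$$u(Q_j)\ge\Delta_j-d\eta\ge(1-\kappa)\Delta_j.\tag{8}$$
By Cauchy–Schwarz and (7), $Y_j(t)\ge(1-O(\kappa))\Delta_j^2$.

*Step 3: every constraint becomes tight.* Write $y_{(j)}(t)$ for the common value of $y_i(t)$ on $Q_j\setminus Q_{j-1}$. Use the convention $1/y_{(p+1)}=1/y^\star_{p+1}=0$. When $A(t)=A_j$, Step 2 and (6) for the neighbouring indices give
$$y_{(j)}(t)\ge y_j^\star-O(\kappa d^2\gamma^2),\qquad y_{(j+1)}(t)\le y_{j+1}^\star+O(\kappa d^2\gamma^2),$$
the second for $j<p$. Items of $Q_j\setminus Q_{j-1}$ have count $S_j(t)+\dots+S_p(t)$, so at such times
$$\frac{S_j(t)}{2\sigma^2\ln t}=\frac1{y_{(j)}(t)}-\frac1{y_{(j+1)}(t)}\le\frac1{y_j^\star}-\frac1{y_{j+1}^\star}+O(\kappa d^2\gamma^{-2}).\tag{9}$$

Inequality (9) extends to every $t\in[t_2,T]$. If the last play of $A_j$ before $t$ was at a time $s\ge t_1$, use (9) at $s$, together with $S_j(t)=S_j(s)+1$ and $1/y_j^\star\ge1/y_{j+1}^\star$. Otherwise $S_j(t)\le S(t_1)\le2L^{0.85}\le\kappa\ln t$.

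Sum (9) from $j$ to $p$ and use $y_j^\star\le d^2\gamma^2$. This gives $y_{(j)}(t)\ge(1-O(\kappa d^5))y_j^\star$. Together with (6),
$$Y_j(t)=(1+O(d^{-5}))\Delta_j^2\qquad(t_2\le t\le T).\tag{10}$$

*Step 4: the sample.* If $A(t)=A_p$, then (6), (7) and (8) give
$$\sum_{i\in Q}\frac{(u_i-y_i/\Delta_p)^2}{y_i}=\sum_{i\in Q}\frac{u_i^2}{y_i}-\frac{2u(Q)}{\Delta_p}+\frac{Y_p}{\Delta_p^2}\le O(\kappa).$$
By Cauchy–Schwarz, $|u(Q_j)-Y_j/\Delta_p|=O(\sqrt{\kappa Y_j})=O(d^{-4}\gamma)$. Substituting (10) proves (5). ∎

### 5.5 A starting box

We need items whose subset sums can tune the gaps of a chain finely. The transport inequality supplies them. Write $\mathcal B(z,r)=\{\mu\in\Theta:\|\mu-z\|_\infty\le r\}$, and put $q=\lfloor d/100\rfloor$ and $b=\lceil5\log_2M\rceil\le q$.

All late samples considered from now on lie in $\Theta$ almost surely. In case (a) this holds for every sample. In case (b) they are within $o(1)$ of a centre $z\in[1/3,0.74]^d$.

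**Proposition 9.** *There are $x\in[1/4,2/3]$ and $z\in\Theta$ with $\pi(\mathcal B(z,M^{-9}))\ge e^{-K}$ such that:*

- *at least $20q+2$ coordinates of $z$ equal $x$;*
- *for each $l=0,\dots,b$, some coordinate of $z$ equals $x+2^{-l}x/10$.*

**Proof.** *A first box.* We first find a set $J$ of $\lfloor d/3\rfloor$ items and a centre $z$ with $z_i\le2/3$ on $J$ and $\pi(\mathcal B(z,r_0))\ge e^{-M^2}$. In case (b), cover $[1/3,2/3]^d$ by at most $r_0^{-d}=e^{O(d^2)}$ boxes centred in it and take the heaviest.

In case (a), take disjoint sets $G,G'$ with $|G|=\lfloor d/3\rfloor$ and $|G'|=2|G|$. Consider the two actions $[d]\setminus G'$ and $[d]\setminus G$, with means $3/4$ on $G$ and $1/4$ elsewhere. The first action is optimal with gap at least 1. By (H), it is played with probability at least $1/2$ in some round $t\le\lceil M^{1.5}\rceil$.

Playing it requires $\theta(t)\in\mathcal C=\{\lambda\in\Theta:\lambda(G)\ge\lambda(G')\}$. One observation has likelihood ratio at most 3 between two points of $\Theta$, so $\nu_t(\mathcal C)\le M3^{dt}\pi(\mathcal C)$. Hence $\pi(\mathcal C)\ge e^{-M^{1.6}}$.

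On $\mathcal C$, the coordinates in $G'$ average at most $3/8$, so at least half of them are at most $1/2$. There are at most $2^d$ choices for this half $J$ and at most $r_0^{-d}$ boxes for each choice. The heaviest gives the claim.

*Equalizing the coordinates.* Let $x=\max_{i\in J}z_i$, attained at item $o$. For each $i\in J$ with $z_i\le x-5r_0$ in turn, use the chain $Q=\{i\}$, $P_1=\{o\}$. Apply Lemma 7, with $\mu_i$ in place of $x$ and $r=0$, together with (C2) and Proposition 6.

The result is a box in which $z_i$ is replaced by $x$. Its radius grows by $r_0^2$, and its mass is at least $e^{-d/500}$ times the previous one. The radius stays below $2r_0$, so each box is admissible for the chain applied to it. Afterwards we set all remaining $z_i$, $i\in J$, equal to $x$ and enlarge the radius to $7r_0$.

*Creating the digits.* Use a chain with $p=1$ in which $Q$ has 10 items and $P_1$ has 11 items, all with centre $x$. This moves the centres on $Q$ to $x+x/10<0.74$.

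Then, for $l=1,\dots,b$, let $Q$ consist of two items with centre $x$. Let $P_1$ consist of one item with centre $x$ and one with centre $x+2^{-(l-1)}x/10$. This moves the centres on $Q$ to $x+2^{-l}x/10$.

By Lemma 7, each of these moves turns a radius $r$ into at most $38r+1.1r+r_0^2\le64r$. The radius thus stays below $7r_0\cdot64^{b+1}\le M^{-9}$. The gaps at the centres are at least $M^{-5}/40$, so all these boxes are admissible.

We have made at most $d$ moves, so the mass always exceeds $e^{-M^2-d^2}\ge e^{-K}$, as Proposition 6 requires. At least $|J|-10-2b\ge20q+2$ coordinates remain at $x$. ∎

### 5.6 Putting everything together

Let $p=q+1$. Choose nested sets $Q_j$ of sizes $9q+j$, for $1\le j\le p$, among the items with $z_i=x$. Put $\varrho=\gamma/d^2$ and
$$g_j=(9q+j)\gamma\ \ (j\le q),\qquad g_p=20q\gamma,\qquad \Sigma_j(n)=|Q_j|\,x+n\,g_j^2/g_p.$$
For integers $0\le n\le K+1$, let $E_n$ be the set of $\mu\in\Theta$ such that

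- $|\mu_i-z_i|\le(n+1)M^{-9}$ for $i\notin Q$;
- $|\mu_i-x|\le2(n+1)d\gamma$ for $i\in Q$;
- $|\mu(Q_j)-\Sigma_j(n)|\le2\varrho$ for $1\le j\le p$.

The set $E_0$ contains the box of Proposition 9, so $\pi(E_0)\ge e^{-K}$. We claim that, for $n\le K$,
$$\pi(E_n)\ge e^{-K}\quad\Longrightarrow\quad\pi(E_{n+1})\ge2^qe^{-d/500}\,\pi(E_n).\tag{11}$$
Since $2^qe^{-d/500}\ge e$, iterating gives $\pi(E_{\lfloor K\rfloor+1})>1$. This contradiction will prove Theorem 1.

*The action sets.* Fix $n$ and a sign vector $\epsilon\in\{-1,1\}^q$, and put $\epsilon_p=0$. The number $\Sigma_j(n)+g_j+\epsilon_j\varrho$ exceeds $|Q_j|x$ by a positive amount of order at most $d/M$. Expand this excess in binary, in units of $x/10$, to $b$ digits. Form $P_j$ from the corresponding items of Proposition 9, completed to size $|Q_j|$ by items outside $Q$ with centre $x$. Then
$$\big|z(P_j)-\Sigma_j(n)-g_j-\epsilon_j\varrho\big|\le M^{-5}=o(\varrho).$$
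This defines a chain that depends only on $n$ and $\epsilon$.

*The gaps.* Let $\mu\in E_n$ and $e_j=\mu(Q_j)-\Sigma_j(n)$, so that $|e_j|\le2\varrho$. Since $|\mu(P_j)-z(P_j)|=O(dM^{-6})=o(\varrho)$,
$$\Delta_j=g_j+\epsilon_j\varrho-e_j+o(\varrho).$$
In particular $\Delta_j^2=g_j^2+O(\gamma^2/d)$. Up to errors $O(1/d)$, the numbers $y_j^\star/\gamma^2$ are therefore
$$9q+1\ \ (j=1),\qquad 2(9q+j)-1\ \ (2\le j\le q),\qquad 300q^2\ \ (j=p),$$
and they increase with $j$. Also $\Delta_p\le d\gamma$ and $2(n+1)d\gamma\le\kappa$. So Lemma 8 applies.

*The late samples.* Let $\theta$ be a late sample. By (C2) and Lemma 8, it satisfies the first two conditions defining $E_{n+1}$. Put $e_j'=\theta(Q_j)-\Sigma_j(n+1)$ and $\alpha_j=g_j/g_p$. Expanding (5) to first order, with remainder $O(\varrho^2/g_p)=o(\varrho)$, gives
$$e_j'=2\alpha_j\epsilon_j\varrho+(1-2\alpha_j)e_j+\alpha_j^2e_p+o(\varrho).$$
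For $j=p$ this is $o(\varrho)$. For $j\le q$ we have $0.45\le\alpha_j\le0.5$. The first term then has sign $\epsilon_j$ and size between $0.9\varrho$ and $\varrho$. The next two have total size at most $0.2\varrho+0.5\varrho$. Hence
$$0<\epsilon_je_j'<2\varrho\qquad(1\le j\le q).$$

Thus $\theta$ lies in the subset $E_{n+1}^\epsilon$ of $E_{n+1}$ on which $\theta(Q_j)-\Sigma_j(n+1)$ has sign $\epsilon_j$ for every $j\le q$. Proposition 6 gives $\pi(E_{n+1}^\epsilon)\ge e^{-d/500}\pi(E_n)$. The $2^q$ sets $E_{n+1}^\epsilon$ are disjoint, so summing over $\epsilon$ proves (11), and with it Theorem 1. ∎

## 6 Conclusion

The mismatched sampling paradox is not caused by Beta priors or by independence across items. A learner whose prior describes only the rewards can be given an action set on which exact posterior sampling loses an exponential factor. A prior designed for that action set removes the loss.

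The results have limits. The horizon produced by Theorem 1 may be doubly exponential in $d$, so the theorem rules out polynomial problem-dependent bounds but says nothing about bounds of order $\sqrt T$. It does not cover priors that depend on $T$, or priors on the full cube that satisfy neither (a) nor (b). The prior of Theorem 3 comes from a fixed-point argument, and we do not know how to sample its posterior efficiently.

## Appendix: Proof of Theorem 3

We look for a prior that is large exactly where TS with that same prior behaves badly. The idea is in the spirit of least favourable priors. Xu and Zeevi [17] also use optimized beliefs to obtain frequentist guarantees, but they choose a new belief in every round.

Let $A^\star(\mu)$ be the optimal action for $\mu$, which is unique almost everywhere. Put $\beta_t=4\ln t+2d\ln(5+2\log_2t)$ and
$$\xi_t(\mu,\theta)=\sum_{i\in A^\star(\mu)}\Big[(\theta_i-\hat\mu_i(t))^4+\frac1{(N_i(t)+1)^2}\Big]+\mathbf 1\Big\{\sum_{i\in[d]}N_i(t)(\theta_i-\hat\mu_i(t))^2>\beta_t\Big\}.$$
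Then $0\le\xi_t\le3d$. For natural TS with prior density $f$, define
$$F_H(f,\mu)=\sum_{t\le H}\mathbb E_\mu\,\xi_t(\mu,\theta(t)).$$

### A.1 A Bayesian bound

We claim that every density $f$ and every $H$ satisfy
$$\int F_H(f,\mu)f(\mu)\,d\mu\le5d.\tag{12}$$
By exchangeability, the left side equals $\sum_{t\le H}\mathbb E\,\xi_t(\theta(t),\mu)$, and $A^\star(\theta(t))=A(t)$. Each value of $N_i$ occurs at most once among the rounds with $i\in A(t)$. The average of $n$ Bernoulli variables has fourth central moment at most $3/(16n^2)$. So item $i$ contributes at most $1+(3/16+1)\sum_{n\ge1}n^{-2}<3$.

For the indicator, let $Z_i$ be the maximum over $n\le t$ of $n$ times the squared error of the average of the first $n$ observations of item $i$. Hoeffding's maximal inequality on dyadic blocks gives $\mathbb P_\mu(Z_i>s)\le2(2+\log_2t)e^{-s}$. Hence $\mathbb E_\mu e^{Z_i/2}\le5+2\log_2t$. By independence, $\mathbb P_\mu(\sum_iZ_i>\beta_t)\le t^{-2}$. The total is at most $3d+2$, which proves (12).

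### A.2 The prior

Let $\psi(u)=e^u$ for $u\le0$ and $\psi(u)=e^{u^2}$ for $u\ge0$. Fix $H$. Let $\mathcal K$ be the set of functions with values in $[0,3dH]$ that are polynomials of degree at most $dH$ on each open cell of $(0,1)^d$ where one action is uniquely optimal. This is a compact convex set of finite dimension. Summing over the finitely many histories of actions and observations shows that $F_H(f,\cdot)\in\mathcal K$.

For $F\in\mathcal K$, let $f_F=\psi(F-a_F)$, where $a_F$ is the unique constant that makes $f_F$ a density. The map $F\mapsto F_H(f_F,\cdot)$ is continuous on $\mathcal K$. Brouwer's theorem gives a density $f_H$ and a constant $a_H$ with
$$f_H=\psi\big(F_H(f_H,\cdot)-a_H\big).$$
We have $a_H\ge0$, because $F_H\ge0$. By (12) and $u\ln u\ge-1$,
$$5d\ge a_H+\int f_H\,\psi^{-1}(f_H)\ge a_H-1+\int f_H\sqrt{\ln_+f_H}.$$
So $a_H\le6d$ and $f_H\ge e^{-6d}$, and the family $(f_H)$ is uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$ to a density $f\ge e^{-6d}$. This is our prior.

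For fixed $T$ and $\mu$, the quantity $F_T(f_H,\mu)$ is a continuous function of finitely many integrals of bounded functions against $f_H$. It therefore converges to $F_T(f,\mu)$ along the subsequence. For $H\ge T$ we have $\psi(F_T(f_H,\cdot)-6d)\le f_H$. Fatou's lemma gives
$$\int\psi\big(F_T(f,\mu)-6d\big)\,d\mu\le1\qquad\text{for every }T.\tag{13}$$

Now fix $\mu^\star$ and $T\ge3$, and put $r=\underline\Delta/(3d^2T^2)$. Let $\mu$ have a unique optimal action with gap at least $\underline\Delta/2$. Moving $\mu$ by at most $r$ in each coordinate preserves that action. It changes the law of the first $T$ rounds by at most $dTr$ in total variation, and so changes $F_T(f,\mu)$ by at most 1. This neighbourhood has volume at least $r^d$ in $[0,1]^d$. Thus (13) implies
$$F_T(f,\mu)\le\Lambda:=7d+\sqrt{d\ln(1/r)}.\tag{14}$$

### A.3 Regret upper bound

Let $\varepsilon=\underline\Delta/(6m)$. We bound the expected number of rounds $t\le T$ of three kinds.

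1. *Some $i\in A^\star$ has $|\theta_i(t)-\hat\mu_i(t)|>\varepsilon$, or the indicator in $\xi_t$ equals one.* By (14), the expected number is at most $\Lambda\varepsilon^{-4}$.

2. *Some $i\in A(t)$ has $N_i(t)=0$ or $\hat\mu_i(t)>\mu_i^\star+\varepsilon$.* By Hoeffding's inequality, the expected number is at most $d\sum_{n\ge0}e^{-2n\varepsilon^2}\le d\varepsilon^{-2}$.

3. *Some $i\in A^\star$ has $\hat\mu_i(t)<\mu_i^\star-\varepsilon$.* This requires $\mu_i^\star>\varepsilon$. Let $\mu'$ be $\mu^\star$ with coordinate $i$ lowered by $\varepsilon$. It has the same optimal action and satisfies (14). On the event in question, the likelihood ratio of $\mathcal H(t)$ under $\mu^\star$ and $\mu'$ is at most
$$e^{-2N_i(t)\varepsilon^2}\le\varepsilon^{-4}(N_i(t)+1)^{-2}.$$
Item $i$ therefore contributes at most $\varepsilon^{-4}F_T(f,\mu')$, and the total is at most $m\Lambda\varepsilon^{-4}$.

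Together these rounds cost at most $3md\Lambda\varepsilon^{-4}$ in regret.

In any other round, optimality of $A(t)$ for $\theta(t)$ and Cauchy–Schwarz give
$$\Delta(t)\le3m\varepsilon+\Big(\beta_T\sum_{i\in A(t)}1/N_i(t)\Big)^{1/2}.$$
We finish with a counting bound that also appears in [18, Lemma 4]. Put $u_i=\sqrt{8\beta_T/N_i(t)}$. If $\Delta(t)>0$, then $2\Delta(t)^2\le\sum_{i\in A(t)}u_i^2$. Items with $u_i^2<\Delta_{\min}^2/m$ contribute at most $\Delta(t)^2$ to this sum. Writing $\sum'$ for the sum over the other items of $A(t)$, we get $\Delta(t)^2\le\sum'u_i^2$, and hence
$$\Delta(t)\le{\sum}'\min\big(u_i,\ u_i^2/\Delta_{\min}\big).$$
Indeed, this is immediate if some $u_i\ge\Delta(t)$, and otherwise it follows on dividing by $\Delta(t)$.

Summing over the counts $N_i\le8m\beta_T/\Delta_{\min}^2$, each item contributes at most $8\beta_T(3+\ln m)/\Delta_{\min}$. Therefore
$$R(T,\mu^\star)\le\frac{8d(3+\ln m)\beta_T}{\Delta_{\min}}+\frac{3md\Lambda}{\varepsilon^4}\le\frac{32d(3+\ln m)}{\Delta_{\min}}\ln T+W\sqrt{\ln T},$$
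where $W$ is a universal polynomial in $d$ and $1/\Delta_{\min}$. Since $W\sqrt{\ln T}\le\ln T+W^2$ and $\Delta_{\min}\le d$, Theorem 3 follows. ∎
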